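# Memory and Samples in Learning the Whittle Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The Whittle index policy is the standard heuristic for Restless Multi-Armed Bandit Problems (RMABPs). Q-learning algorithms for this index, such as QWI, keep one table of $Q$-values per reference state. For an arm with $S$ states this takes of order $S^2$ numbers, as many as the model itself, although the answer consists of only $S$ numbers. We prove that this memory cannot be saved without a proportional loss of statistical efficiency. Every on-line learner with $m\ge S$ bits of memory, tabular or neural, has on some well-conditioned indexable arm a mean squared error at least of order $S^2/(m\log^3S)$ times the variance of the model-based estimator. This holds for every discount factor and all sufficiently long trajectories. A learner that shares its tables among the reference states matches the bound up to logarithmic factors. The same trade-off arises in learning merely the order of Gittins indices. Finally, we show that with a simulator $O(S)$ numbers suffice to attain the model-based accuracy for all indices at once.

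## 1 Introduction

A Markov decision process (MDP) with unknown dynamics can be learned in two ways. A model-based method estimates the transition probabilities and solves the estimated problem. A model-free method stores less than the model: in the definition of Strehl et al. [22], its memory is $o(S^2)$ for $S$ states and a fixed number of actions. For a single tabular MDP this restriction costs little. With a generative model, a few tables suffice for the minimax sample complexity [15], and averaged Q-learning even attains the smallest asymptotic variance on each regular instance [18].

In an RMABP, a controller activates $M$ out of $N$ arms at each step, and every arm is a two-action MDP. Whittle [26] assigned an index to each state of each arm and proposed to activate the arms with the largest indices. For the average reward, this rule is asymptotically optimal under a global attractor condition [25]. When passive arms are frozen and $M=1$, it is the optimal policy of Gittins [11].

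Each index is defined through a different MDP, and learning algorithms reflect this. Duff [10] solved one auxiliary problem per state to learn Gittins indices. Avrachenkov and Borkar [1] introduced a two time-scale scheme for the Whittle index with one $Q$-table per reference state, and Xiong and Li [27] gave a finite-time analysis of a neural version. Robledo, Borkar, Ayesta and Avrachenkov [21] developed the discounted algorithm QWI, noted its quadratic cost, and proposed QWINN, which replaces the tables by a network that takes the reference state as an input. NeurWIN [19] trains a network for the index directly, and [7] reduces the storage in the Gittins case. On the model-based side, Charles-Rebuffé, Gast and Gaujal [4] proved an $O(1/\sqrt n)$ rate and observed a large empirical advantage over Q-learning. These works leave open whether a learner much smaller than the model can use its data as well as a model-based one.

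Earlier separations between model-based and model-free learning concern particular algorithms [24] or a restricted way of observing states [23]. Lower bounds in terms of memory are known for collision probabilities [5], correlation detection [6] and distribution testing [8]. Closest to our technique are the Fisher information bounds for quantized samples in [2] and the communication bounds for estimating correlations in [13]. To our knowledge, no memory lower bound was known for index learning.

This paper determines the exchange rate between memory and samples, up to logarithmic factors. Our benchmark is the variance of the model-based estimator on the same arm. With $O(K)$ tables, all indices can be learned with $\lceil S/K\rceil$ times that variance (Theorem 3.1). Our main result is that no on-line algorithm does substantially better on all arms (Theorem 3.2). A memory essentially as large as that of QWI is therefore necessary for efficiency, and a learner with a constant number of tables loses a factor of nearly $S$. The trade-off persists for rested arms when only the order of the indices is required (Theorem 4.1). It disappears when the learner has a simulator (Theorem 3.6).

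## 2 Restless Markovian Bandits

### 2.1 Problem formulation and relaxation

We consider the total reward with discount factor $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Relaxing the activation constraint with a multiplier $\lambda$ separates the arms, so we study a single arm. It has $S$ states, a given initial state, actions $a\in\{0,1\}$, deterministic rewards $r(s,a)\in[-1,1]$ and transition probabilities $p(s'|s,a)$. We write $z=(s,a)$ for a state-action pair. When the passive action $a=0$ earns the subsidy $\lambda$, the Bellman equation is

$$
Q_\lambda(s,a)=r(s,a)+\lambda(1-a)+\gamma\sum_{s'}p(s'|s,a)V_\lambda(s'),\qquad V_\lambda(s)=\max_aQ_\lambda(s,a).\tag{1}
$$

### 2.2 Whittle index

Let $A_\lambda(x)=Q_\lambda(x,1)-Q_\lambda(x,0)$. The Whittle index $\lambda(x)$ is the subsidy at which this function changes sign. We call an arm **$D$-regular** if:

- **(R1)** $A_\lambda(x)/(\lambda(x)-\lambda)\ge1/D$ for all $x$ and all $\lambda\ne\lambda(x)$.
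- **(R2)** The indices of different states differ by at least $1/D$.
- **(R3)** Under uniformly random actions, the expected time to reach any pair from any other is at most $D$.

Condition (R1) is a quantitative form of indexability. Since $A_\lambda(x)$ is piecewise affine in $\lambda$, with slope $-1$ at both ends, (R1) holds for some $D$ whenever each of these functions has a single zero. We denote by $\mu$ the stationary distribution on pairs under uniformly random actions.

Let $\pi^x$ be the policy that activates $s$ exactly when $\lambda(s)\ge\lambda(x)$, and let $P^x$ be its transition matrix on pairs. Define

$$
d^x=(\mathbf 1_{(x,1)}-\mathbf 1_{(x,0)})^\top(\mathrm{Id}-\gamma P^x)^{-1},\qquad \kappa(x)=-\sum_sd^x(s,0).\tag{2}
$$

The number $\kappa(x)$ is the marginal work of [20]. For $\lambda$ slightly below $\lambda(x)$ the policy $\pi^x$ is optimal, so $A_\lambda(x)=\sum_zd^x(z)\,(r(z)+\lambda(1-a))$. This affine function equals $\kappa(x)(\lambda(x)-\lambda)$, and $\kappa(x)\ge1/D$ by (R1).

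For any table $Q$ and any $\lambda$, put $\delta(z)=r(z)+\lambda(1-a)+\gamma(P^xQ)(z)-Q(z)$. Then (2) gives

$$
\lambda(x)=\lambda+\frac{Q(x,1)-Q(x,0)+\sum_zd^x(z)\delta(z)}{\kappa(x)}.\tag{3}
$$

We measure the statistical difficulty of an arm by

$$
\sigma(x)^2=\frac{\gamma^2}{\kappa(x)^2}\sum_z\frac{d^x(z)^2}{\mu(z)}\operatorname{Var}_{s'\sim p(\cdot|z)}V_{\lambda(x)}(s'),\qquad \sigma^2=\sum_x\sigma(x)^2.\tag{4}
$$

By (3), the derivative of $\lambda(x)$ with respect to $p(s'|z)$ is $\gamma d^x(z)V_{\lambda(x)}(s')/\kappa(x)$. Hence $\sigma(x)^2/n$ is the asymptotic variance of the index computed from the empirical model after $n$ steps with random actions. Our proofs use only the definition (4).

## 3 Learning the Whittle indices with bounded memory

An **on-line learner with $m$ bits** has a memory state $\omega_t\in\{0,1\}^m$. At time $t$ it chooses $a_t$ from $(\omega_t,s_t)$, and computes $\omega_{t+1}$ from $\omega_t$ and the transition $(s_t,a_t,r_t,s_{t+1})$. After $n$ steps it computes estimates $\hat\lambda(x)$ from $\omega_n$. These maps are arbitrary. They may depend on $t$, on $n$ and on a random seed, none of which is charged to the memory.

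We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. The letter $B$ denotes a quantity of the form $(DH\ln n)^C$, where $n\ge3$. Both $B$ and $C$ may change from line to line.

### 3.1 Time-shared algorithm

A simple way to save memory is to treat $K$ reference states at a time. Algorithm 1 does this using (3). It first computes rough *pilot* estimates, marked by tildes, from a vanishing fraction of the data. It then uses $T$ fresh transitions to form

$$
\hat\lambda(x)=\tilde\lambda(x)+\frac1{\tilde\kappa(x)}\Big(\tilde Q^x(x,1)-\tilde Q^x(x,0)+\frac1T\sum_t\frac{\tilde d^x(z_t)}{\tilde\mu(z_t)}\,\delta_t\Big),\tag{5}
$$

where $\delta_t=r_t+\tilde\lambda(x)(1-a_t)+\gamma\tilde Q^x(s_{t+1},\pi^x(s_{t+1}))-\tilde Q^x(z_t)$. The pilots use phased value iteration [17], and (5) is a one-step correction of the kind used in off-policy evaluation [16].

> **Algorithm 1: Time-shared index learning**
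>
> **Input:** $n$, $K$, $D$, $\gamma$. Actions are always chosen uniformly at random.
>
> 1. Compute $\tilde\mu$ and, one state at a time, all the $\tilde\lambda(x)$. Read the policies $\pi^x$ from their order.
> 2. Split the states into $\lceil S/K\rceil$ groups of size at most $K$.
> 3. For each group, compute $\tilde Q^x,\tilde d^x,\tilde\kappa(x)$ for its members. Evaluate (5) for all of them on the same $T$ transitions, and free the tables.
>
> **Output:** the estimates $\hat\lambda(x)$, clipped to $[-2H,2H]$.

The following guarantee is proved in Appendix A.

**Theorem 3.1 (Upper bound).** *For $1\le K\le S$, Algorithm 1 uses $O(KS\log n)$ bits. On every $D$-regular arm and for every state $x$,*

$$
\big(\mathbb E(\hat\lambda(x)-\lambda(x))^2\big)^{1/2}\le\sigma(x)\sqrt{\lceil S/K\rceil/n}+Bn^{-2/3}.
$$

### 3.2 Lower bound

Time sharing looks wasteful, because each transition serves only $K$ of the $S$ indices. Our main result shows that this waste is unavoidable.

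**Theorem 3.2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in(0,1)$, $S=9k+1$ with $k\ge2$, $m\ge S$ and $n\ge S^7$. For every on-line learner with $m$ bits there is a $5S$-regular arm with $S$ states and $\sigma^2\ge\gamma^6S^{-4}$ on which*

$$
\sum_x\mathbb E(\hat\lambda(x)-\lambda(x))^2\ \ge\ \frac{c_0S^2}{m\ln^3S}\cdot\frac{\sigma^2}{n}.
$$

**Corollary 3.3.** *Let $\mathcal A_S$ be the set of $5S$-regular arms with $S=9k+1$ states, $k\ge2$, and $\sigma^2\ge\gamma^6S^{-4}$. There is a constant $C_\gamma$ such that, for $n\ge S^{C_\gamma}$ and $C_\gamma S\ln n\le m\le S^2$,*

$$
\frac{c_0S^2}{m\ln^3S}\ \le\ \inf_{m\text{-bit learners}}\ \sup_{\mathcal A_S}\ \frac{\sum_x\mathbb E(\hat\lambda(x)-\lambda(x))^2}{\sigma^2/n}\ \le\ \frac{C_\gamma S^2\ln n}{m}.
$$

*Proof.* The left inequality is Theorem 3.2. For the right one, take $K$ of order $m/(S\ln n)$ in Theorem 3.1, and note that $SB^2n^{-4/3}\le\sigma^2/n$ in the stated range. ∎

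We prove the information-theoretic part of Theorem 3.2 in this subsection. The arms are constructed in Section 4.1.

#### 3.2.1 Preliminary considerations

Our arms will encode the following *sign problem*. Let $G$ be a $k\times k$ matrix of independent fair signs. Independently, let $\theta$ be uniform on $[-\epsilon,\epsilon]^k$, where $0<\epsilon\le1/2$. Given $(G,\theta)$, a procedure reads $n$ independent records

$$
(i,\ c,\ G_{ic},\ j,\ Y),\tag{6}
$$

where $i,c,j$ are independent and uniform on $\{1,\dots,k\}$, and $Y$ is a sign with conditional mean $G_{jc}\theta_j$. It then outputs guesses $g_j\in\{\pm1\}$ for the signs of the $\theta_j$.

**Proposition 3.4.** *Let $k\ge2$, $m\ge k$ and $n\ge k^2$. If the procedure reads the records once and has at most $\exp(m)$ memory states, then*

$$
\frac1k\sum_j\mathbb P(g_j=\operatorname{sgn}\theta_j)\le\frac12+C_1\epsilon\sqrt{\frac{mn\ln^3k}{k^3}},
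$$

*where $C_1\ge1$ is an absolute constant.*

The intuition is that $Y$ must be combined with $G_{jc}$, which typically appears about $k^2$ records earlier or later. One of the two has to be remembered in the meantime.

We need three standard facts. A centred vector $v$ is *$\nu$-subgaussian* if $\mathbb E\exp\langle f,v\rangle\le\exp(\nu|f|^2/2)$ for all $f$.

**(F1)** *If $v$ is $\nu$-subgaussian and $\omega$ takes at most $\exp(m)$ values, then $\mathbb E|\mathbb E[v|\omega]|^2\le2\nu m$* (compare [2]).

Indeed, let $y$ be the mean of $v$ on an event of probability $q$. Jensen's inequality gives $\langle f,y\rangle\le\nu|f|^2/2+\ln(1/q)$, hence $|y|^2\le2\nu\ln(1/q)$. Now average over the values of $\omega$.

**(F2)** *If $G$ is a vector of independent fair signs and $0\preceq\Sigma\preceq\Lambda\,\mathrm{Id}$, then $\mathbb E\exp(G^\top\Sigma G/4\Lambda)\le\exp(\operatorname{tr}\Sigma/2\Lambda)$.*

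With $\zeta$ standard Gaussian, the left side equals $\mathbb E\exp\langle\zeta,(\Sigma/2\Lambda)^{1/2}G\rangle$. Averaging first over $G$ bounds it by $\det(\mathrm{Id}-\Sigma/2\Lambda)^{-1/2}$. Then use $-\ln(1-u)\le2u$ on $[0,1/2]$.

**(F3)** *If balls are thrown independently into bins, with arbitrary distributions, the centred vector of indicators of the occupied bins is $\frac12$-subgaussian.*

These indicators are negatively associated [9]. So, when all coefficients have the same sign, their exponential moment is at most that of independent indicators. Split $f$ into its positive and negative parts, and apply the Cauchy–Schwarz inequality and Hoeffding's lemma.

#### 3.2.2 Information bound

Consider an auxiliary stream that contains no signal. At step $t$, draw $c_t,i_t,i'_t,j_t$ uniformly from $\{1,\dots,k\}$ and a fair sign $Y_t$, independently of each other, of the other steps and of $G$. We say that the step *reveals* the cells $(i_t,c_t)$ and $(i'_t,c_t)$, and *marks* the cell $e_t=(j_t,c_t)$.

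Starting from a fixed $\omega_0$, a deterministic procedure updates its state by

$$
\omega_t=\phi_t(\omega_{t-1},c_t,i_t,i'_t,j_t,G_{i_tc_t},G_{i'_tc_t},Y_t)\in\Omega.
$$

Define $X\in\mathbb R^k$ by $X_j=\sum_{t\le n:\,j_t=j}G_{e_t}Y_t$.

**Lemma 3.5.** *If $\ln|\Omega|\le m$ and $m\ge k\ge2$, then*

$$
\mathbb E\,\big|\mathbb E[X\mid G,\omega_n]\big|^2\le Cm\,(1+n/k^2)\ln^3k.
$$

*Proof.* We group the marks according to the time scale on which their cell is revealed.

Let $T_*$ be the largest power of two not exceeding $k^2$. We may assume that $T_*$ divides $n$, since appending steps that the procedure ignores does not change the conditional expectation. A *block* is a dyadic interval of steps of length at most $T_*$.

For a block $I$ of length $T$, let $\rho^I_e$ be the indicator that cell $e$ is revealed during $I$. Its mean $p_T$ does not depend on $e$, and $p_T\le2T/k^2$. Put

$$
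v^I_e=(1-\rho^I_e)\sum_{t\in I:\,e_t=e}Y_t,\qquad u^I_e=G_ev^I_e .
$$

Arrays indexed by cells are multiplied entrywise, and $R$ maps such an array to its vector of row sums. Let $\omega_-$ and $\omega_+$ be the memory states just before and just after $I$. A bar denotes conditional expectation given $(G,\omega_-,\omega_+)$.

*Step 1: marks on cells that the block does not reveal.* We show that

$$
\mathbb E|\bar u^I|^2\le10\,m\ln k,\qquad \mathbb E|R\bar u^I|^2\le40\,m\ln k.\tag{7}
$$

Call $(c_t,i_t,i'_t,j_t)_{t\in I}$ the *pattern*, and let $\Lambda$ be the largest number of marks on one cell during $I$. Each cell receives a binomial number of marks with mean at most one. Hence $\mathbb E\exp(\Lambda)\le k^2\exp(2)$, and $\mathbb E\Lambda\le5\ln k$.

Fix the pattern, the revealed entries of $G$ and a starting state $w\in\Omega$. Then $\omega_+$ is a function of $(Y_t)_{t\in I}$ alone. Let $y=\mathbb E_Y[v^I\mid\omega_+]$. This array vanishes on the revealed cells and does not depend on the unrevealed entries of $G$. The array $v^I$ is $\Lambda$-subgaussian, with covariance at most $\Lambda\,\mathrm{Id}$. By (F1) and Jensen's inequality,

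$$
\mathbb E_Y|y|^2\le2\Lambda m,\qquad \mathbb E_Y[yy^\top]\preceq\Lambda\,\mathrm{Id}.
$$

The conditional expectation of $u^I$ given $(G,\omega_-,\omega_+)$ and the pattern is the array $(G_ey_e)_e$, with $w=\omega_-$. Jensen's inequality now gives the first bound in (7).

For the second bound, obtain $\Sigma_w$ from $\mathbb E_Y[yy^\top]$ by setting to zero the entries that join cells in different rows. Then $0\preceq\Sigma_w\preceq\Lambda\,\mathrm{Id}$ and $\operatorname{tr}\Sigma_w\le2\Lambda m$. Viewing $G$ as a vector, we have

$$
\mathbb E|R\bar u^I|^2\le\mathbb E\,[G^\top\Sigma_{\omega_-}G]\le\mathbb E\max_{w\in\Omega}G^\top\Sigma_wG.
$$

Given the pattern and the revealed entries, the matrices $\Sigma_w$ are fixed. The quadratic forms involve only the unrevealed entries, which are independent fair signs. By (F2), the conditional expectation of the maximum is at most $4\Lambda\ln(|\Omega|\exp(m))\le8\Lambda m$. This proves (7).

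*Step 2: memory of which cells were revealed.* We show that

$$
\mathbb E|\bar\rho^I-p_T|^2\le5m.\tag{8}
$$

Condition on $G$, $\omega_-$ and the columns $(c_t)_{t\in I}$. The $2T$ revealed cells are then independent. By (F3) and (F1), conditioning further on $\omega_+$ changes the mean of $\rho^I$ by at most $m$ in expected squared norm.

Before this last conditioning, the mean at a cell of column $c$ is $1-(1-1/k)^{2\nu_c}$, where $\nu_c\sim\mathrm{Bin}(T,1/k)$ counts the steps with $c_t=c$. This is a $(2/k)$-Lipschitz function of the integer $\nu_c$, so its variance is at most $4T/k^3$. The sum over all cells is at most $4k\le4m$. The two contributions are orthogonal, and (8) follows by Jensen's inequality.

*Step 3: fixed weights.* For fixed $G$ and any fixed array $f$,

$$
\mathbb E|R(fu^I)|^2\le\frac T{k^2}|f|^2,\qquad \mathbb E|R(f(\rho^I-p_T))|^2\le\frac{4T}{k^2}|f|^2.\tag{9}
$$

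The first bound follows from the orthogonality of the $Y_t$.

For the second we use the Efron–Stein inequality [3]: a function $Z$ of independent inputs satisfies $\operatorname{Var}Z\le\sum_t\mathbb E(Z-Z_t)^2$ whenever $Z_t$ does not depend on input $t$. Take $Z=\sum_ef_e\rho^I_e$, and obtain $Z_t$ by omitting step $t$. Then $|Z-Z_t|\le|f_{i_tc_t}|+|f_{i'_tc_t}|$, so $\operatorname{Var}Z\le4T|f|^2/k^2$. Apply this to each row of $f$ and add.

*Step 4: decomposition of $X$.* For a block $I$ with first half $I'$ and second half $I''$, define

$$
X^I=R\big(u^{I'}\rho^{I''}+u^{I''}\rho^{I'}\big).
$$

Since $u^I=u^{I'}(1-\rho^{I''})+u^{I''}(1-\rho^{I'})$, we have $Ru^{I'}+Ru^{I''}=Ru^I+X^I$. For $I=\{t\}$, let $X^I$ be the contribution of step $t$ to $X$ if $j_t\in\{i_t,i'_t\}$, and zero otherwise. Telescoping gives

$$
X=\sum_{|I|=T_*}Ru^I+\sum_{\ell=0}^{\log_2T_*}\ \sum_{|I|=2^\ell}X^I.\tag{10}
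$$

This expresses $X$ as $O(\ln k)$ sums, each over blocks of one length. By Minkowski's inequality, it suffices to show that the conditional expectation of each sum given $(G,\omega_n)$ has second moment at most $Cmn\ln k/k^2$.

*Step 5: bounding each sum.* Let $\mathcal G_T$ be generated by $G$ and the states $\omega_t$ at all multiples of $T$. Conditioning on $\mathcal G_T$ instead of $(G,\omega_n)$ can only increase the second moment. Given $G$, the memory is a Markov chain driven by independent inputs. Therefore, given $\mathcal G_T$, the inputs of different blocks of length $T$ are independent, and the law of each depends only on $G$ and its two end states.

The conditional expectation of the first sum in (10) given $\mathcal G_{T_*}$ is thus $\sum_IR\bar u^I$. Its terms are martingale differences, because the signs $Y_t$ of a block are fair and independent of $G$, of the past and of the pattern. By (7), its second moment is at most $40(n/T_*)m\ln k$.

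The sum with $\ell=0$ has second moment at most $2n/k\le2mn/k^2$, even without conditioning.

For blocks of length $2T\ge2$, conditional independence of the two halves gives

$$
\mathbb E[X^I|\mathcal G_T]=p_TR\bar u^{I'}+p_TR\bar u^{I''}+R\big(\bar u^{I'}(\bar\rho^{I''}-p_T)\big)+R\big(\bar u^{I''}(\bar\rho^{I'}-p_T)\big).
$$

The first two terms are bounded using (7) and $p_T^2\le2T/k^2$. For the last two, condition on $G$ and the states at both ends of $I'$. This fixes $\bar u^{I'}$ and $\bar\rho^{I'}$ and leaves the law of the inputs of $I''$ unchanged. By Jensen's inequality and (9), their second moments are at most

$$
\frac{4T}{k^2}\,\mathbb E|\bar u^{I'}|^2\qquad\text{and}\qquad\frac T{k^2}\,\mathbb E|\bar\rho^{I'}-p_T|^2 .
$$

Together with (7) and (8), this gives $\mathbb E|\mathbb E[X^I|\mathcal G_T]|^2\le CTm\ln k/k^2$. The $n/2T$ vectors $\mathbb E[X^I|\mathcal G_T]$ are again martingale differences. Their sum therefore has second moment at most $Cmn\ln k/k^2$. ∎

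*Proof of Proposition 3.4.* By fixing its seed, we may assume the procedure is deterministic. Let $F_j(\theta)=\mathbb E[g_j\mid\theta]$, which is a polynomial in $\theta$.

Fix $\theta^0\in[-\epsilon,\epsilon]^k$. Turn step $t$ of the auxiliary stream into a record $(i_t,c_t,G_{i_tc_t},j,Y)$ as follows:

- With probability $1/2$, take $(j,Y)=(j_t,Y_t)$.
- Otherwise take $j=i'_t$, and let $Y$ be $G_{i'_tc_t}$ times a fresh sign of mean $2\theta^0_j$.

If we change the conditional mean of $Y_t$ from zero to $2G_{e_t}(\theta-\theta^0)_{j_t}$, these records have exactly the law (6) with parameter $\theta$. For $\theta$ near $\theta^0$ we thus have, with expectations taken in the auxiliary stream,

$$
F_j(\theta)=\mathbb E\Big[g_j\prod_t\big(1+2G_{e_t}Y_t(\theta-\theta^0)_{j_t}\big)\Big],\qquad \partial_jF_j(\theta^0)=2\,\mathbb E[g_jX_j].
$$

Once the extra coins are fixed, Lemma 3.5 applies. Since $g_j$ is a sign determined by $\omega_n$, we obtain

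$$
\sum_j(\partial_jF_j(\theta^0))^2\le Cmn\ln^3k/k^2\qquad\text{for every }\theta^0 .
$$

Integration by parts gives $\mathbb E[\operatorname{sgn}(\theta_j)F_j(\theta)]=\mathbb E[(\epsilon-|\theta_j|)\,\partial_jF_j(\theta)]$. The left side equals $2\,\mathbb P(g_j=\operatorname{sgn}\theta_j)-1$. Average over $j$ and apply the Cauchy–Schwarz inequality. ∎

#### 3.2.3 Observations and practical implications

Theorem 3.2 places no restriction on the update rule or on exploration. For QWINN, $m$ counts the weights of both networks, the state of the optimizer and the replay buffer. If these total far fewer than $S^2/\ln^3S$ bits, no architecture or training rule comes within a constant factor of the model-based accuracy on all regular arms. Extrapolation may still help on arms with additional structure.

The theorem compares a learner with the variance $\sigma^2$ of the arm it faces. It makes no claim about the worst-case rate over all arms with bounded rewards, since the hard arms have small variance. Nor do we claim that QWI itself attains the bound of Theorem 3.1.

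### 3.3 Learning with a simulator

A simulator returns an independent transition out of any pair chosen by the learner. The data can then be collected one pair at a time, and this removes the barrier. The proof is in Appendix B.

**Theorem 3.6.** *With $n$ calls to a simulator and $O(S\log n)$ bits, one can achieve, on every $D$-regular arm and for all states $x$,*

$$
\big(\mathbb E(\hat\lambda(x)-\lambda(x))^2\big)^{1/2}\le\sigma(x)/\sqrt n+Bn^{-2/3}.
$$

## 4 Hard instances

### 4.1 Layered problem (restless arms)

We now prove Theorem 3.2. Let $G$ and $\theta$ be as in the sign problem, and put $\Delta=1/(4k)$. The arm starts in a state $\mathsf o$ and cycles through five layers:

$$
\mathsf o\ \to\ \mathsf x_j\ \to\ \mathsf y_{c,\alpha}\ \to\ \mathsf w_{j,\beta}\ \to\ \mathsf q_l\ \to\ \mathsf o .
$$

Here $1\le j,c\le k$, $\alpha,\beta\in\{\pm1\}$ and $1\le l\le4k$, so there are $9k+1$ states. Let $\chi_j(l)$ equal $+1,-1,-1,+1$ at $l=4j-3,\dots,4j$, and zero elsewhere. The transitions and rewards are as follows.

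| State | Next state and its probability | Active reward | Passive reward |
|---|---|---|---|
| $\mathsf o$ | $\mathsf x_j$, with probability $1/k$ | $1$ | see below |
| $\mathsf x_j$ | $\mathsf y_{c,(2a-1)G_{jc}}$, with probability $1/k$ | $\lambda_j=(4j-\frac32)\Delta$ | $0$ |
| $\mathsf y_{c,\alpha}$ | $\mathsf w_{j,\beta}$, with probability $(1+\alpha\beta G_{jc}\theta_j)/(2k)$ | $1$ | see below |
| $\mathsf w_{j,\beta}$ | $\mathsf q_l$, with probability $\Delta(1+\beta\chi_j(l))$ | $1$ | see below |
| $\mathsf q_l$ | $\mathsf o$, with probability $1$ | $l\Delta$ | $0$ |

List first $\mathsf o$, then the $\mathsf y$-states, then the $\mathsf w$-states, keeping together states that differ only in their sign. The $i$-th state in this list has passive reward $-i\Delta/2$. No reward depends on $(G,\theta)$.

**Indices.** The action affects the transition only at the states $\mathsf x_j$. Every other state has $A_\lambda(s)=r(s,1)-r(s,0)-\lambda$. Thus $\mathsf q_l$ has index $l\Delta$, and the $i$-th listed state has index $1+i\Delta/2$.

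The role of the last two layers is to produce the functions

$$
b_j(\lambda)=\Delta\sum_l\chi_j(l)\max(\lambda,l\Delta).
$$

The graph of $b_j$ is a trapezoid supported on $[(4j-3)\Delta,4j\Delta]$. It has slopes $\pm\Delta$ and equals $\Delta^2$ on the interval $J_j=[(4j-2)\Delta,(4j-1)\Delta]$, whose midpoint is $\lambda_j$. A subsidy in $J_j$ therefore singles out the states $\mathsf w_{j,\pm}$.

Let $f_c(\lambda)$ be half the difference of $\max(1,\lambda+r(s,0))$ between $s=\mathsf y_{c,+}$ and $s=\mathsf y_{c,-}$. Define $\tilde f_j$ in the same way for $\mathsf w_{j,\pm}$. These functions vanish for $\lambda\le1$. Applying (1) layer by layer gives

$$
\begin{aligned}
\tfrac12\big(V_\lambda(\mathsf w_{i,+})-V_\lambda(\mathsf w_{i,-})\big)&=\tilde f_i+\gamma b_i,\\
\tfrac12\big(V_\lambda(\mathsf y_{c,+})-V_\lambda(\mathsf y_{c,-})\big)&=f_c+\frac\gamma k\sum_iG_{ic}\theta_i(\tilde f_i+\gamma b_i),\\
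A_\lambda(\mathsf x_j)&=\lambda_j-\lambda+\frac{2\gamma}k\sum_cG_{jc}f_c+\frac{2\gamma^2}k\sum_i\Gamma_{ji}\theta_i(\tilde f_i+\gamma b_i),
\end{aligned}
$$

where $\Gamma_{ji}=\frac1k\sum_cG_{jc}G_{ic}\in[-1,1]$ and $\Gamma_{jj}=1$.

The functions $f_c,\tilde f_i,b_i$ vary on disjoint intervals, with slopes at most $1/2$ in absolute value. Hence $A_\lambda(\mathsf x_j)$ has slope at most $-1+1/k\le-1/2$ everywhere. On $J_j$ it equals $\lambda_j-\lambda+h\theta_j$, where $h=\gamma^3/(8k^3)$. Since $|h\theta_j|\le\Delta/16$, we conclude that

$$
\lambda(\mathsf x_j)=\lambda_j+h\theta_j,\qquad \kappa(\mathsf x_j)=1.\tag{11}
$$

**Regularity.** The slope bound gives (R1). Any two indices differ by at least $\Delta/4$, which gives (R2). Under random actions the cycles are independent, and within each layer the pair visited is uniformly distributed. A cycle thus visits any given pair with probability at least $1/(8k)$, and all expected hitting times are at most $40k+5$. The arm is therefore $5S$-regular. Each pair in the $\mathsf y$- and $\mathsf w$-layers has $\mu(z)=1/(20k)$.

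**Variance.** If $s$ is not in the $\mathsf x$-layer, then $d^s$ is supported on $(s,0)$ and $(s,1)$. We claim that $V_{\lambda(s)}$ is constant on the successors of $s$, so that $\sigma(s)=0$. This is clear for $s=\mathsf q_l$. In the other cases $\lambda(s)>1$, so all $\mathsf q$-states have the same value, which settles the $\mathsf w$-states. At the index of a $\mathsf y$-state, all $\mathsf w$-states are active and have the same value. At the index of $\mathsf o$ the same holds for the $\mathsf y$-states, and then all $\mathsf x$-states are passive and have the same value.

Now let $x=\mathsf x_j$ and $V=V_{\lambda(x)}$. Up to an additive constant in each layer,

$$
V(\mathsf w_{i,\beta})=\gamma\Delta^2\beta\,\mathbf 1\{i=j\},\qquad V(\mathsf y_{c,\alpha})=\gamma^2\Delta^2\alpha G_{jc}\theta_j/k .
$$

Both initial actions lead to $\mathsf o$ after four steps, so only the first cycle contributes to $d^x$. The $\mathsf y$- and $\mathsf w$-states are active under $\pi^x$, and

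$$
d^x(\mathsf y_{c,\alpha},1)=\gamma\alpha G_{jc}/k,\qquad d^x(\mathsf w_{i,\beta},1)=\gamma^2\beta\Gamma_{ji}\theta_i/k.
$$

In (4), the pairs at $\mathsf x_j$ and in the $\mathsf q$-layer have zero variance. Each $\mathsf y$-state has variance $\gamma^2\Delta^4(1-\theta_j^2/k)/k$, so this layer contributes $10kh^2(1-\theta_j^2/k)$. Each $\mathsf w$-state has variance at most $1/4$, so this layer contributes at most $10\gamma^6\epsilon^2=640k^6\epsilon^2h^2$. Summing over $j$, we find for all $(G,\theta)$ that

$$
\gamma^6S^{-4}\le8k^2h^2\le\sigma^2\le650\,k^2h^2\qquad\text{if }\epsilon^2\le k^{-5}.\tag{12}
$$

**Reduction.** One record $(i,c,G_{ic},j,Y)$ suffices to simulate a cycle, whatever the learner does. Move to $\mathsf x_i$ and obtain the learner's action $a$. Move to $\mathsf y_{c,\alpha}$ with $\alpha=(2a-1)G_{ic}$, and then to $\mathsf w_{j,\alpha Y}$. The remaining transitions do not depend on $(G,\theta)$ and are generated from the seed. Only the learner's memory is kept between cycles.

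Proposition 3.4 therefore applies to $g_j=\operatorname{sgn}(\hat\lambda(\mathsf x_j)-\lambda_j)$, with $\operatorname{sgn}0=1$. Choose

$$
\epsilon^2=\frac{k^3}{16C_1^2\,mn\ln^3k},
$$

which is at most $k^{-5}$ because $m\ge k$ and $n\ge k^7$.

The expected fraction of wrong signs is then at least $1/4$. Since $\mathbb P(|\theta_j|<\epsilon/8)=1/8$, an expected fraction of at least $1/8$ of the $j$ have both a wrong sign and $|\theta_j|\ge\epsilon/8$. By (11), each of them has an index error of at least $h\epsilon/8$. Hence, for some $(G,\theta)$,

$$
\sum_x\mathbb E(\hat\lambda(x)-\lambda(x))^2\ge\frac{kh^2\epsilon^2}{512}\ge\frac{\epsilon^2\sigma^2}{512\cdot650\,k},
$$

where the last step uses (12). Substituting the value of $\epsilon^2$ proves Theorem 3.2. ∎

### 4.2 Layered problem (rested arms)

As stressed in [21], an index policy is determined by the order of the indices. We show that learning this order is subject to the same trade-off, even for *rested* arms, where the passive action freezes the state and earns no reward. Here the Whittle index is the Gittins index, so for $M=1$ the order specifies an optimal policy.

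**Theorem 4.1.** *Let $\gamma\in(0,1)$, $S=10k+1$ with $k\ge2$, and $0<\epsilon\le1/2$. There is a distribution over rested arms with $S$ states, with $k$ designated couples of states, for which the following hold.*

1. *For $n\ge S^2$ and $m\ge S+\log_2n$, every on-line learner with $m$ bits orders correctly an expected fraction of at most $\frac12+C\epsilon\sqrt{mn\ln^3S/S^3}$ of the couples.*
2. *For $1\le K\le k$ and $n\ge CS^2(\ln S+1/(K\epsilon^2))$, some learner with $O(S(K+\log n))$ bits orders correctly an expected fraction of at least $0.9$.*

For small $\epsilon$ and $S\log n\le m\le S^2$, the number of steps required is thus $S^3/(m\epsilon^2)$, up to logarithmic factors.

*Proof.* Replace each $\mathsf x_j$ by two states $\mathsf x_{j,\pm}$, which form the $j$-th couple. Under the active action, $\mathsf o$ moves to a uniformly chosen $\mathsf x_{j,\alpha}$, and $\mathsf x_{j,\alpha}$ moves to $\mathsf y_{c,\alpha G_{jc}}$ with $c$ uniform. The other active transitions are unchanged. Put

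$$
\varphi(\lambda)=-\lambda+(\gamma+\gamma^2)(1-\lambda)+\gamma^3\Delta\sum_l(l\Delta-\lambda)^+ .
$$

The active reward is $-4$ at $\mathsf o$ and $-\varphi(\lambda_j)\in[-3,1]$ at $\mathsf x_{j,\pm}$, and is unchanged elsewhere. Dividing all rewards by four brings them into $[-1,1]$ without affecting the order.

For a rested arm, $U=V_\lambda-\lambda H$ is the unique solution of $U=F^+$, where

$$
F(s)=r(s,1)-\lambda+\gamma\sum_{s'}p(s'|s,1)U(s').
$$

The quantity $F(s)$ is strictly decreasing in $\lambda$, and its zero is the index of $s$. For $\lambda\in[0,1]$, setting $U(\mathsf o)=0$ and working backwards gives $U\le4$ on the $\mathsf x$-layer. Then $F(\mathsf o)<0$, so this is indeed the solution. For $\lambda\in J_j$ the same computation yields

$$
F(\mathsf x_{j,\alpha})=\varphi(\lambda)-\varphi(\lambda_j)+\alpha h\theta_j/2 .
$$

Since $\varphi$ has slope at most $-1$, both zeros lie in $J_j$, and $\lambda(\mathsf x_{j,+})-\lambda(\mathsf x_{j,-})$ has the sign of $\theta_j$.

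As before, one record simulates one cycle. Cycles now have variable length, so the simulating procedure also stores the learner's clock. It has at most $2^m(n+1)\le\exp(2m)$ states, and Proposition 3.4 gives the first claim.

For the second claim, always activate, so that each cycle supplies one record. During $\lceil10k^2\ln k\rceil$ cycles, store the entries seen in the first $K$ columns of $G$. All of them are seen, except with probability at most $k^{-8}$.

During $T\ge10^4k^2/(K\epsilon^2)$ further cycles, add up $G_{jc}Y$ over the records with $c\le K$, separately for each $j$. The $j$-th sum has mean $TK\theta_j/k^2$ and variance at most $TK/k^2$. If $|\theta_j|\ge\epsilon/20$, Chebyshev's inequality shows that its sign is wrong with probability at most $0.04$. The total error probability is at most $k^{-8}+0.05+0.04<0.1$. ∎

## 5 Conclusions

An on-line learner of all Whittle indices with $m$ bits loses a factor $S^2/m$ in efficiency, up to logarithms, on its least favourable regular arm. The quadratic size of the tables in QWI is therefore inherent to efficient on-line learning, and no network or replay scheme avoids it in general. With a simulator, linear memory is enough.

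Our bounds leave a polylogarithmic gap, and we have not optimized the polynomial trajectory lengths from which they apply. It would also be interesting to identify classes of arms, such as those with threshold policies, on which small learners are efficient, and to find the corresponding trade-off between memory and regret.

## A Proof of Theorem 3.1

Comparison with the two constant policies gives $A_\lambda\le2H-\lambda$ for $\lambda\ge0$ and $A_\lambda\ge-2H-\lambda$ for $\lambda\le0$. Hence $|\lambda(x)|\le2H$. We may assume $n\ge B$, since otherwise returning zero satisfies the theorem with a larger $B$. Put $\eta=n^{-1/3}$.

**Visit counts.** Let $P$ be the transition matrix on pairs under random actions. Let $\tau_z(z')\in[0,D]$ be the expected hitting time of $z$ from $z'$. First-step analysis and Kac's formula give

$$
1+P\tau_z-\tau_z=\mathbf 1_z/\mu(z).
$$

In particular $\mu(z)\ge1/(D+1)$, so $S\le D$.

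Let $N_z$ be the number of visits to $z$ in $T$ consecutive steps. Summing the identity along the trajectory shows that $N_z/\mu(z)-T$ is a martingale with increments bounded by $D$, plus a term bounded by $D$. From any starting state, therefore,

$$
\Big\|\frac{N_z}{T\mu(z)}-1\Big\|_{L^2}\le\frac{2D}{\sqrt T},\qquad \mathbb EN_z\le(T+D)\mu(z).\tag{13}
$$

By Azuma's inequality, the relative deviation is also at most $B/\sqrt T$ with probability $1-n^{-4}$.

**Pilots.** A *phase* lasts $B\eta^{-2}$ steps and uses the first $\lceil\eta^{-2}\rceil$ transitions out of each pair. Successive transitions out of a given pair are independent, by the strong Markov property. By the bound on visit counts and Hoeffding's inequality, the following holds with probability at least $1-Bn^{-4}$. All these transitions are collected, each row of their empirical kernel is within $B\eta$ of the true row in $\ell_1$, and the visit frequencies $\tilde\mu$ are within $B\eta$ of $\mu$.

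The learner does not store the empirical kernel. It accumulates the product of this kernel with one stored vector, on either side, in $O(S)$ registers.

The Bellman operator is a $\gamma$-contraction, so $B$ phases of value iteration give $Q_\lambda$ within $B\eta$ for any chosen $\lambda\in[-2H,2H]$. By (R1), the estimated sign of $A_\lambda(x)$ is correct unless $|\lambda-\lambda(x)|\le B\eta$. Bisection therefore yields $\tilde\lambda(x)$ within $B\eta$ of $\lambda(x)$. By (R2) and $n\ge B$, these estimates are correctly ordered and determine every $\pi^x$ exactly.

Since $Q_\lambda$ is $H$-Lipschitz in $\lambda$, value iteration at $\tilde\lambda(x)$ gives $\tilde Q^x$ within $B\eta$ of $Q_{\lambda(x)}$. The map

$$
d\mapsto(\mathbf 1_{(x,1)}-\mathbf 1_{(x,0)})^\top+\gamma dP^x
$$

is a $\gamma$-contraction in $\ell_1$. Iterating it for $B$ phases gives $\tilde d^x$, and hence $\tilde\kappa(x)$, within $B\eta$ of their targets.

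All pilots together take $Bn^{2/3}$ steps, so we can take $T=\lfloor(n-Bn^{2/3})/\lceil S/K\rceil\rfloor$. Because the output is clipped, their failure contributes at most $Bn^{-2}$ to the $L^2$ error.

**Correction.** Condition on the history up to the start of the sum in (5), and suppose the pilots so far have succeeded. Let $\delta$ be the residual in (3) for $(\tilde Q^x,\tilde\lambda(x))$. Both $\delta$ and $\tilde Q^x(x,1)-\tilde Q^x(x,0)$ are bounded by $B\eta$, since they vanish at $(Q_{\lambda(x)},\lambda(x))$.

Write $\delta_t=\delta(z_t)+\xi_t$, where the $\xi_t$ are martingale differences. Without the $\xi_t$, formula (5) is (3) with the coefficients $1/\kappa(x)$ and $d^x(z)/\kappa(x)$ replaced by estimates. By (13), these estimates have $L^2$ error at most $B\eta$. This part of (5) thus equals $\lambda(x)$ up to $B\eta^2$ in $L^2$.

The remaining part differs from

$$
\frac1T\sum_t\frac{\gamma\,d^x(z_t)}{\kappa(x)\mu(z_t)}\Big(V_{\lambda(x)}(s_{t+1})-\sum_{s'}p(s'|z_t)V_{\lambda(x)}(s')\Big)\tag{14}
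$$

by an average of $T$ martingale differences bounded by $B\eta$. That average has $L^2$ norm at most $B\eta/\sqrt T$. By (4) and (13), the second moment of (14) is at most $(1+D/T)\sigma(x)^2/T$. Since $\sigma(x)\le B$, adding these errors gives the stated bound.

**Memory.** The algorithm holds $O(KS)$ numbers. When the pilots succeed these are bounded by $Bn$, and otherwise we clip them. Rounding to multiples of $n^{-3}$ perturbs each accumulated quantity by at most $Bn^{-2}$, which the estimates above absorb. Each number thus takes $O(\log n)$ bits. ∎

## B Proof of Theorem 3.6

We evaluate the sum in (3) one pair at a time. The same table $Q$ must be used in all the terms for a given $x$, but the $S$ tables cannot be stored. We regenerate them by reproducible rounding, an idea used in [12, 14].

A simulator can generate trajectories, so the pilots of Appendix A are available. Compute and store $\tilde\mu$ and all the $\tilde\lambda(x)$. Let $\eta_1=B\eta$ be the guaranteed accuracy of a pilot for $Q_{\lambda(x)}$.

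Consider the $2S+1$ grids $5\eta_1(i+(2S+1)\mathbb Z)$, for $0\le i\le2S$. For each $x$, run the pilot once. Each of its $2S$ entries is within $2\eta_1$ of at most one grid. Some grid is therefore farther than $2\eta_1$ from all the entries, and we store its label. Every later successful pilot for $x$ is within $2\eta_1$ of the first. Rounding it down to this grid thus gives the same table $Q^x$ each time, and $Q^x$ is within $B\eta$ of $Q_{\lambda(x)}$.

For each $x$, start an accumulator at

$$
\tilde\lambda(x)+\big(Q^x(x,1)-Q^x(x,0)\big)/\tilde\kappa(x).
$$

Then, for each pair $z$ in turn:

1. Draw $n_z=\lfloor(n-Bn^{2/3})\tilde\mu(z)\rfloor$ transitions out of $z$ and store their histogram.
2. For each $x$ in turn, rerun the pilots on fresh calls to obtain $Q^x$, $\tilde d^x$ and $\tilde\kappa(x)$. Use the histogram to compute the empirical residual $\hat\delta(z)$ of $(Q^x,\tilde\lambda(x))$, and add $\tilde d^x(z)\hat\delta(z)/\tilde\kappa(x)$ to the accumulator of $x$.

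Output the accumulators, clipped to $[-2H,2H]$. The procedure uses $O(S)$ registers, and its $O(S^2)$ pilot runs take $Bn^{2/3}$ calls in total.

The pilots do not use the histograms, so we may condition on all of them. Failures and rounding are handled as in Appendix A. On success, $\hat\delta(z)$ has mean $\delta(z)$, and replacing $\hat\delta$ by $\delta$ gives $\lambda(x)$ up to $B\eta^2$, by (3).

The errors $\hat\delta(z)-\delta(z)$ are independent across pairs, and $n_z$ equals $n\mu(z)$ up to a relative error $B\eta$. The table $Q^x$ and the weights are within $B\eta$ of their targets. By (4), the weighted sum of the errors therefore has $L^2$ norm at most $(\sigma(x)+B\eta)/\sqrt n$. Adding the two contributions proves the theorem. ∎
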